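# A sharp worst-case parameter threshold for the new modulus-based matrix splitting method for linear complementarity problems of $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The new modulus-based matrix splitting method of Wu and Li is known to converge for an $H$-splitting $A=M-N$ of an $H_+$-matrix if its diagonal parameter matrix satisfies $\Omega\ge D=\operatorname{diag}(A)$. We replace $D$ by an explicit, strictly smaller threshold and prove a componentwise error bound. For $\Omega=\omega I$ and the class of splittings with $\operatorname{diag}(M)=dI$, $\operatorname{diag}(N)=0$, $\|M-dI\|_\infty\le l$ and $\|N\|_\infty\le r$, where $l,r>0$ and $l+r<d$, the condition is

$$\omega>\tfrac12\Big(\sqrt{(d+r)^2-l^2}-\sqrt{(d-r)^2-l^2}\Big).$$

The right-hand side is at most $\sqrt{r(l+r)}$, whereas the comparison-matrix condition is $\omega>l+r$. Below this threshold the method can fail, even for the Gauss–Seidel splitting of an $M$-matrix. Above it, our convergence factor is the exact worst case over the class. For an irreducible $M$-matrix and a splitting with $A\le M\le D$, $M\ne D$, we also show that no $\Omega\ge D$ minimizes the worst-case convergence factor.

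**Keywords:** Linear complementarity problem; matrix splitting; modulus-based method; $H_+$-matrix; convergence factor

**AMS classification:** 90C33, 65F10, 65F50

## 1 Introduction

Obstacle and contact problems, American option pricing and convex quadratic programming all lead to the linear complementarity problem (LCP), see [1]. For given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, it asks for $z\in\mathbb R^n$ with

$$Az+q\ge0,\qquad z\ge0,\qquad z^T(Az+q)=0.\tag{1.1}$$

Large sparse instances are often solved by iterating on an equivalent equation. Let $A=M-N$, let $\Omega$ be a positive diagonal matrix and let $\gamma>0$. Bai [2] based the modulus-based matrix splitting method on

$$(\Omega+M)x=Nx+(\Omega-A)|x|-\gamma q,\qquad z=(|x|+x)/\gamma .\tag{1.2}$$

Its convergence theory for $H_+$-matrices was developed further in [3–6], and [7] is a recent survey. Wu and Li [8] removed the change of variable by using

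$$(\Omega+M)z=Nz+|(A-\Omega)z+q|-q.\tag{1.3}$$

For a $P$-matrix $A$, they proved that the resulting method converges if

$$\rho(T)<1,\qquad T=|(\Omega+M)^{-1}|\,(|N|+|A-\Omega|).\tag{1.4}$$

From this they deduced convergence for every $H$-splitting of an $H_+$-matrix, provided that $\Omega\ge D=\operatorname{diag}(A)$ [8, Theorems 4.1 and 4.2].

Some smaller parameters are also known to be admissible. Kumar, Deepmala and Das [9] consider $\Omega<D$ for a variant of (1.2). The most general explicit $H_+$-matrix condition known to us is

$$(|N|+|A-\Omega|)u<\langle\Omega+M\rangle u\quad\text{for some }u>0.\tag{1.5}$$

It is stated for (1.2) by Sengar, Kumar and Deepmala [10, Theorem 4.4]. It implies (1.4), so it applies to (1.3) too. These conditions bound $\Omega+M$ and $A-\Omega$ separately, and so ignore the off-diagonal entries that the two matrices share.

In this paper we use those shared entries. We assume that $A$ and $M$ have positive diagonals and that $\langle A\rangle+\langle M\rangle-|N|$ is an $M$-matrix, as holds for every $H$-splitting of an $H_+$-matrix. Theorem 4.2 then gives an explicit threshold for each entry of $\Omega$, together with an error bound. To describe the gain, suppose that the entries of $A$ are distributed between $M$ and $-N$, with the diagonal in $M$. Let $l_i$ and $r_i$ be the weighted off-diagonal row sums of $|M|$ and $|N|$. The three lower bounds for $\omega_i$ are ordered as follows:

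$$\underbrace{\tfrac12\Big(\sqrt{(a_{ii}+r_i)^2-l_i^2}-\sqrt{(a_{ii}-r_i)^2-l_i^2}\Big)}_{\text{this paper}}\ \le\ \sqrt{r_i(l_i+r_i)}\ \le\ \underbrace{l_i+r_i}_{(1.5)}\ <\ \underbrace{a_{ii}}_{[8]}.$$

For $\Omega=\omega I$, the new threshold and the new convergence factor are both exact on the class of splittings with constant diagonal, $\operatorname{diag}(N)=0$ and prescribed positive row-sum bounds (Theorem 4.3). For an individual irreducible $M$-matrix with $A\le M\le D$, we find the exact factor on a range of parameters, and show that $\Omega\ge D$ is never optimal if $M\ne D$ (Theorem 4.4).

The proof applies Gershgorin's maximal-row argument to whole error histories. Measuring histories in an exponentially weighted $\ell_2$-norm is a standard device of input–output stability theory [11]. The separation argument in Theorem 4.1 is modelled on the characterization of diagonal stability by Barker, Berman and Plemmons [12]. For $N=0$ the iteration is of Peaceman–Rachford type [13], and convergence for every scalar parameter is classical for positive definite matrices [2, 14]. Our contribution concerns $N\neq0$.

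Section 2 collects notation and lemmas, and Section 3 recalls the methods. Section 4 contains the convergence theorems and the proof of sharpness. Section 5 evaluates the bounds on examples, and Section 6 concludes.

## 2 Preliminaries

Inequalities and absolute values are entrywise. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\rho(\cdot)$ for the spectral radius, $\mathbf 1$ for the vector of ones, and $E_i$ for the $i$th row of a matrix $E$. Throughout, $A=(a_{ij})$, $M=(m_{ij})$, $N=(n_{ij})$, and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ with all $\omega_i>0$. We write $A=D-L-U=D-B$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular.

A $Z$-matrix has nonpositive off-diagonal entries. An $M$-matrix is a $Z$-matrix with a nonnegative inverse. The comparison matrix $\langle A\rangle$ has entries $|a_{ii}|$ on the diagonal and $-|a_{ij}|$ elsewhere. We call $A$ an $H_+$-matrix if all $a_{ii}>0$ and $\langle A\rangle$ is an $M$-matrix. Such a matrix is a $P$-matrix, so (1.1) has exactly one solution $z^*$ for each $q$ [1]. The splitting $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is an $M$-matrix.

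**Lemma 2.1** [15]

(a) *A $Z$-matrix $Z$ is an $M$-matrix if and only if $Zu>0$ for some $u>0$. An irreducible $M$-matrix has a positive inverse.*

(b) *If $G\ge0$, then $\rho(G)$ is an eigenvalue with a nonnegative eigenvector, and $Gx\ge\lambda x$ with $0\ne x\ge0$ implies $\rho(G)\ge\lambda$. If $G>0$, this eigenvalue is simple, has a positive eigenvector (the Perron vector), and increases strictly with each entry of $G$.*

(c) *If $P^{-1}\ge0$ and $Q\ge0$, then $\rho(P^{-1}Q)<1$ if and only if $P-Q$ has a nonnegative inverse.*

Our results are expressed through two scalar functions. For $l,r\ge0$, $d>l+r$ and $t>0$, put

$$\phi(d,l,r)=\frac{\sqrt{(d+r)^2-l^2}-\sqrt{(d-r)^2-l^2}}2,\qquad
\Theta(d,l,r;t)=\max_{\xi\in\mathbb C,\ |\xi-d|\le l}\frac{|\xi-t|+2r}{|\xi+t|}.\tag{2.1}$$

The function $\Theta$ is continuous, and it is nondecreasing in $l$ and in $r$.

**Lemma 2.2** *Let $l,r\ge0$, $d>l+r$ and $t>0$. Then*

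(a) $r\le\phi\le\sqrt{r(l+r)}$;

(b) *$1-\Theta$ has the same sign as $t-\phi$;*

(c) *if $t^2\ge d^2-l^2$, then $\Theta=1-\dfrac{2(d-l-r)}{d-l+t}$.*

**Proof.** Let $\phi_+$ be half the sum of the two square roots in (2.1). Then

$$0\le\phi<\phi_+\le d,\qquad \phi\phi_+=dr,\qquad \phi^2+\phi_+^2=d^2+r^2-l^2.\tag{2.2}$$

(a) By (2.2), $\phi\ge r$, and $\phi^2$ is the smaller zero of $p(s)=s^2-(d^2+r^2-l^2)s+d^2r^2$. The upper bound follows from $p(r(l+r))=rl((l+r)^2-d^2)\le0$.

(b) Write $x=\operatorname{Re}\xi$. On the disc $|\xi-d|\le l$ we have $x\ge d-l>r$. If $r=0$, then $\phi=0$ and $|\xi-t|<|\xi+t|$ on the disc, as required.

Let $r>0$, and put

$$\Delta=\tfrac12(|\xi+t|-|\xi-t|),\qquad\Sigma=\tfrac12(|\xi+t|+|\xi-t|).$$

One minus the quotient in (2.1) has the sign of $\Delta-r$. On the disc, $\Delta>0$ and $\Sigma\ge|\xi|>r$. From $\Delta\Sigma=tx$ and $\Delta^2+\Sigma^2=|\xi|^2+t^2$ we get

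$$(\Delta^2-r^2)(\Sigma^2-r^2)=t^2(x^2-r^2)-r^2(|\xi|^2-r^2).$$

By (2.2), every $\xi\in\mathbb C$ satisfies

$$\phi^2(x^2-r^2)-r^2(|\xi|^2-r^2)=(\phi x-r\phi_+)^2+r^2(l^2-|\xi-d|^2).\tag{2.3}$$

Hence, on the disc, $\Delta-r$ has the sign of

$$(t^2-\phi^2)(x^2-r^2)+(\phi x-r\phi_+)^2+r^2(l^2-|\xi-d|^2).$$

The last two terms are nonnegative, so it remains to find a point of the disc where both vanish. Let $x_0=r\phi_+/\phi>r$. At $\xi=x_0$, identity (2.3) gives

$$r^2(l^2-(x_0-d)^2)=(\phi^2-r^2)(x_0^2-r^2)\ge0.$$

Thus the circle $|\xi-d|=l$ contains a point with real part $x_0$, and both terms vanish there.

(c) With $s=(|\xi|^2+t^2)/x$, we have $|\xi-t|^2/|\xi+t|^2=(s-2t)/(s+2t)$, which increases with $s$. On the disc,

$$s\le2d+\frac{t^2-d^2+l^2}{x}\le 2d+\frac{t^2-d^2+l^2}{d-l},$$

with equality at $\xi=d-l$. The term $2r/|\xi+t|$ is largest at the same point. Since $t\ge d-l$, we obtain $\Theta=(t-d+l+2r)/(t+d-l)$. □

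The next lemma is needed only for the proof of sharpness.

**Lemma 2.3** *Let $\eta_1,\eta_2\in\mathbb C$ have modulus less than one. Then there are doubly stochastic matrices $C_1,C_2$ and a complex vector $y\ne0$ with $y^Ty=0$, $C_1y=\eta_1y$ and $C_2y=\eta_2y$.*

**Proof.** Choose an integer $h\ge3$ with $\cos(\pi/h)\ge\max\{|\eta_1|,|\eta_2|\}$, and let $\tau$ be a primitive $h$th root of unity. The polygon with vertices $1,\tau,\dots,\tau^{h-1}$ contains the disc of radius $\cos(\pi/h)$ about $0$. So $\eta_j=\sum_kc_{jk}\tau^k$ with $c_{jk}\ge0$ and $\sum_kc_{jk}=1$.

Let $y=(1,\tau,\dots,\tau^{h-1})^T$, let $\Pi$ be the cyclic permutation matrix with $\Pi y=\tau y$, and take $C_j=\sum_kc_{jk}\Pi^k$. Then $C_jy=\eta_jy$, and $y^Ty=\sum_k\tau^{2k}=0$ because $\tau^2\neq1$. □

## 3 The modulus-based matrix splitting methods

In this section $A=M-N$, and $\Omega+M$ is nonsingular.

**Method 3.1** [8] *Starting from $z^{(0)}\in\mathbb R^n$, compute $z^{(k+1)}=F(z^{(k)})$ for $k=0,1,\dots$, where*

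$$F(z)=(\Omega+M)^{-1}\big(Nz+|(A-\Omega)z+q|-q\big).$$

**Method 3.2** [2] *Starting from $x^{(0)}\in\mathbb R^n$, for $k=0,1,\dots$ solve*

$$(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k)}|-\gamma q$$

*and set $z^{(k+1)}=(|x^{(k+1)}|+x^{(k+1)})/\gamma$.*

The solutions of (1.1) are exactly the fixed points of $F$ [8, Theorem 3.1]. They are also exactly the vectors $z$ obtained from solutions $x$ of (1.2) [2]. Method 3.1 is called the NMGS method when $M=D-L$, and the NMAOR method when $M=(D-\beta L)/\alpha$.

For a $P$-matrix $A$ and a fixed splitting, the *worst-case convergence factor* of Method 3.1 is

$$R(\Omega)=\sup_{q\in\mathbb R^n,\ z^{(0)}\ge0}\ \limsup_{k\to\infty}\|z^{(k)}-z^*\|^{1/k}.$$

For a real vector or matrix $E$ with $n$ rows, let

$$\Psi(E)=|NE|+|(A-\Omega)E|.$$

Our upper bounds rest on part (a) of the following lemma, and our lower bounds on part (b).

**Lemma 3.1** (a) *For all $q,z,z'\in\mathbb R^n$,*

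$$|(\Omega+M)(F(z)-F(z'))|\le\Psi(z-z').$$

(b) *If $q=-A\mathbf 1$, then $\mathbf 1$ solves (1.1), and for every $x$ with $|(A-\Omega)x|\le\Omega\mathbf 1$,*

$$F(\mathbf 1+x)=\mathbf 1+(\Omega+M)^{-1}(\Omega+N-A)x.$$

**Proof.** Part (a) follows from $\big||a|-|b|\big|\le|a-b|$. In (b), $(A-\Omega)(\mathbf 1+x)+q=(A-\Omega)x-\Omega\mathbf 1\le0$. Therefore

$$(\Omega+M)F(\mathbf 1+x)=(N+\Omega+A)\mathbf 1+(\Omega+N-A)x,$$

and $N+A=M$. □

## 4 Convergence analysis

We begin with a general criterion, which needs no structural assumption on $A$.

**Theorem 4.1** *Let $A=M-N$, let $\Omega+M$ be nonsingular, and let $0<\lambda\le1$. The following are equivalent.*

(a) *There is a positive diagonal matrix $W$ such that $\|W\Psi(x)\|<\lambda\|W(\Omega+M)x\|$ for all nonzero $x\in\mathbb R^n$.*

(b) *For every $p\ge1$ and every nonzero $E\in\mathbb R^{n\times p}$, some index $i$ satisfies $\|\Psi(E)_i\|<\lambda\|((\Omega+M)E)_i\|$.*

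*If they hold, then for every $q$ the map $F$ is a contraction, with constant less than $\lambda$, in the norm $\|W(\Omega+M)\,\cdot\,\|$. Consequently (1.1) has a unique solution, and Method 3.1 converges to it from every $z^{(0)}\in\mathbb R^n$.*

**Proof.** Define $H:\mathbb R^n\to\mathbb R^n$ by $H_i(x)=\lambda^2((\Omega+M)x)_i^2-\Psi(x)_i^2$. This map is continuous and homogeneous of degree two. If $E$ has columns $x_1,\dots,x_p$, then

$$\sum_{k}H_i(x_k)=\lambda^2\|((\Omega+M)E)_i\|^2-\|\Psi(E)_i\|^2.\tag{4.1}$$

Condition (a) says that $w^TH(x)>0$ for $x\ne0$, where $w=W^2\mathbf 1$. By (4.1), it implies (b).

Assume (b), and let $K$ be the convex hull of $\{H(x):\|x\|=1\}$, a compact set. Each point of $K$ has the form $\sum_k\tau_kH(x_k)=\sum_kH(\sqrt{\tau_k}\,x_k)$. By (4.1) and (b), it has a positive component. Thus $K$ is disjoint from the closed cone $-\mathbb R^n_+$. Strict separation gives $w\ge0$ with $\min_{y\in K}w^Ty>0$. Since $K$ is bounded, we may perturb $w$ so that $w>0$. Then (a) holds with $W=\operatorname{diag}(\sqrt{w_i})$.

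By compactness of the unit sphere, (a) also holds with a slightly smaller $\lambda$. Lemma 3.1(a) and Banach's fixed point theorem give the remaining assertions. □

Transposition carries the criterion over to Method 3.2.

**Corollary 4.1** *If the assumptions and condition (b) of Theorem 4.1 hold for $A^T=M^T-N^T$ and $\Omega$, then Method 3.2 for $A=M-N$ converges from every $x^{(0)}$ to the unique solution of (1.1), and $\|z^{(k)}-z^*\|=O(\lambda^k)$.*

**Proof.** By Theorem 4.1(a), there are $W$ and $\lambda'<\lambda$ such that

$$\|W(N^T+S(\Omega-A^T))(\Omega+M^T)^{-1}W^{-1}\|\le\lambda'$$

for every diagonal $S$ with $|S|\le I$. The transposed matrix is $W^{-1}(\Omega+M)^{-1}(N+(\Omega-A)S)W$, and it has the same norm. For any $x,x'$ we have $|x|-|x'|=S(x-x')$ with such an $S$. Hence $x^{(k)}\mapsto x^{(k+1)}$ is a contraction with constant $\lambda'$ in the norm $\|W^{-1}\cdot\|$. □

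**Remark 4.1** Suppose that (b) fails for $\lambda=1$ and some $E\neq0$. The vector with entries $y_i=\|((\Omega+M)E)_i\|$ is then nonzero and satisfies $y\le\hat Ty$, where

$$\hat T=|N(\Omega+M)^{-1}|+|(A-\Omega)(\Omega+M)^{-1}|\le(|N|+|A-\Omega|)\,|(\Omega+M)^{-1}|.$$

Hence $1\le\rho(\hat T)\le\rho(T)$. So Theorem 4.1 contains [8, Theorem 4.1]. Likewise, Corollary 4.1 contains the condition $\rho(|(\Omega+M)^{-1}N|+|(\Omega+M)^{-1}(\Omega-A)|)<1$ of [10, Theorem 4.1]. The norm conditions of [8, Corollary 4.2] imply (a) with $W=I$ and $\lambda=1$.

We now turn to $H_+$-matrices. Our assumption on the splitting is

$$a_{ii}>0,\ \ m_{ii}>0\ \ (1\le i\le n),\qquad u>0,\qquad(\langle A\rangle+\langle M\rangle-|N|)u>0.\tag{4.2}$$

The matrix in (4.2) already occurs in the proof of [8, Theorem 4.2]. Since $\langle A\rangle\ge\langle M\rangle-|N|$, assumption (4.2) implies that $A$ is an $H_+$-matrix.

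Every $H$-splitting of an $H_+$-matrix satisfies (4.2), with any $u>0$ such that $(\langle M\rangle-|N|)u>0$. Here $m_{ii}>0$ follows from $|m_{ii}|>|n_{ii}|$ and $m_{ii}-n_{ii}>0$.

Define

$$\begin{aligned}
d_i&=\frac{a_{ii}+m_{ii}}2, & l_i&=\frac1{2u_i}\sum_{j\ne i}(|a_{ij}|+|m_{ij}|-|n_{ij}|)u_j,\\
t_i&=\omega_i+\frac{n_{ii}}2, & r_i&=\frac{|n_{ii}|}2+\frac1{u_i}\sum_{j\ne i}|n_{ij}|u_j .
\end{aligned}\tag{4.3}$$

Then $l_i,r_i\ge0$, $d_i+t_i=m_{ii}+\omega_i$ and $d_i-t_i=a_{ii}-\omega_i$. The $i$th entry of $(\langle A\rangle+\langle M\rangle-|N|)u$ is $2(d_i-l_i-r_i)u_i$, so $d_i>l_i+r_i$. Our condition on $\Omega$ is

$$\omega_i>\omega_i^*:=\phi(d_i,l_i,r_i)-\frac{n_{ii}}2\qquad(1\le i\le n).\tag{4.4}$$

It says that $t_i>\phi(d_i,l_i,r_i)$. By Lemma 2.2(b), it gives

$$\theta:=\max_i\Theta(d_i,l_i,r_i;t_i)<1.\tag{4.5}$$

The key estimate is the following.

**Lemma 4.1** *Assume (4.2) and (4.4). Then $v:=(\Omega+\langle M\rangle)u>0$. If $E\in\mathbb R^{n\times p}$ is nonzero and the index $i$ maximizes $\|E_i\|/u_i$, then*

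$$\|((\Omega+M)E)_i\|\ge v_i\frac{\|E_i\|}{u_i}\qquad\text{and}\qquad\|\Psi(E)_i\|\le\theta\,\|((\Omega+M)E)_i\|.$$

**Proof.** For $j\ne i$, let $c_{ij}$ be the median of $0$, $a_{ij}$ and $m_{ij}$. It lies between any two of these numbers, so

$$|a_{ij}|=|c_{ij}|+|a_{ij}-c_{ij}|,\quad|m_{ij}|=|c_{ij}|+|m_{ij}-c_{ij}|,\quad|n_{ij}|=|m_{ij}-c_{ij}|+|a_{ij}-c_{ij}|.$$

Put

$$f_i=\sum_{j\ne i}|m_{ij}-c_{ij}|\frac{u_j}{u_i},\qquad g_i=\sum_{j\ne i}|a_{ij}-c_{ij}|\frac{u_j}{u_i}.$$

For every $i$ we then have

$$l_i=\sum_{j\ne i}|c_{ij}|\frac{u_j}{u_i},\qquad r_i=\frac{|n_{ii}|}2+f_i+g_i,\qquad\frac{v_i}{u_i}=d_i+t_i-l_i-f_i>0.$$

Now let $i$ be the maximizing index. Scale $E$ so that $\|E_i\|=1$. Then $\|E_j\|\le u_j/u_i$ for all $j$, and the row vector $h=\sum_{j\ne i}c_{ij}E_j$ has norm at most $l_i$.

Write $h=\sigma E_i+h'$ with $h'$ orthogonal to $E_i$. Let $\xi$ be the complex number with real part $d_i+\sigma$ and imaginary part $\|h'\|$. Then

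$$|\xi-d_i|=\|h\|\le l_i,\qquad\|(d_i\pm t_i)E_i+h\|=|\xi\pm t_i|.$$

The same $h$ occurs in both of the rows

$$\begin{aligned}
((\Omega+M)E)_i&=(d_i+t_i)E_i+h+\sum_{j\ne i}(m_{ij}-c_{ij})E_j,\\
((A-\Omega)E)_i&=(d_i-t_i)E_i+h+\sum_{j\ne i}(a_{ij}-c_{ij})E_j.
\end{aligned}$$

The first identity gives $\|((\Omega+M)E)_i\|\ge|\xi+t_i|-f_i\ge v_i/u_i$. The second, together with $\|(NE)_i\|\le|n_{ii}|+f_i+g_i$, gives

$$\begin{aligned}
\|\Psi(E)_i\|&\le|\xi-t_i|+|n_{ii}|+f_i+2g_i\\
&=|\xi-t_i|+2r_i-f_i\\
&\le\theta|\xi+t_i|-f_i\\
&\le\theta(|\xi+t_i|-f_i)\le\theta\,\|((\Omega+M)E)_i\|.
\end{aligned}$$

Here we used (2.1), and then $\theta<1$. □

We can now prove the main convergence theorem.

**Theorem 4.2** *Let $A=M-N$ and $u$ satisfy (4.2); such a $u$ exists for every $H$-splitting of an $H_+$-matrix. Let $\Omega$ satisfy (4.4), and let $\theta<1$ be given by (4.5). Then $\Omega+M$ is nonsingular, and Method 3.1 converges to the unique solution $z^*$ of (1.1) for all $q,z^{(0)}\in\mathbb R^n$. For every $k\ge1$,*

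$$|z^{(k)}-z^*|\le c_0\sqrt{3(k+1)}\;\theta^k\,u,\qquad c_0=\max_i\frac{|((\Omega+M)(z^{(0)}-z^*))_i|}{((\Omega+\langle M\rangle)u)_i}.\tag{4.6}$$

*In particular, $R(\Omega)\le\theta$. Moreover, the conditions of Theorem 4.1 hold for every $\lambda\in(\theta,1]$.*

**Proof.** Lemma 4.1 with $p=1$ shows that $\Omega+M$ is nonsingular. With arbitrary $p$, it gives condition (b) of Theorem 4.1 for $\theta<\lambda\le1$.

To prove (4.6), we may assume $z^{(0)}\ne z^*$. Fix $k\ge1$ and any $\lambda>\theta$. Let $E$ have the columns $x_j=\lambda^{-j}(z^{(j)}-z^*)$, $0\le j\le k$, and put $Y=(\Omega+M)E$. Lemma 3.1(a) gives

$$|(\Omega+M)x_{j+1}|\le\lambda^{-1}\Psi(x_j)\qquad(0\le j<k).$$

Let $i$ maximize $\|E_i\|/u_i$. Squaring the $i$th entries, summing over $j$ and applying Lemma 4.1, we obtain

$$\|Y_i\|^2\le c_0^2v_i^2+\lambda^{-2}\|\Psi(E)_i\|^2\le c_0^2v_i^2+\frac{\theta^2}{\lambda^2}\|Y_i\|^2.$$

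The first inequality of Lemma 4.1 now yields

$$\max_j\frac{\|E_j\|}{u_j}\le\frac{\|Y_i\|}{v_i}\le\frac{c_0}{\sqrt{1-\theta^2/\lambda^2}}.$$

For the last column of $E$ this means

$$|z^{(k)}-z^*|\le \frac{c_0\lambda^k}{\sqrt{1-\theta^2/\lambda^2}}\,u.$$

If $\theta>0$, take $\lambda=\theta\sqrt{1+1/k}$ and use $(1+1/k)^k<3$. If $\theta=0$, let $\lambda\to0$. □

By Corollary 4.1, the same threshold guarantees convergence of Method 3.2 when (4.2) and (4.3) are formed with columns instead of rows.

**Remark 4.2** By Lemma 2.2(a), $\phi(d_i,l_i,r_i)\le l_i+r_i<d_i$, so $\omega_i^*<a_{ii}$ in every row. Theorem 4.2 therefore strictly extends [8, Theorem 4.2].

It also improves (1.5). When $A$ and $M$ have positive diagonals,

$$\big((\Omega+\langle M\rangle-|N|-|A-\Omega|)u\big)_i=2\big(\min\{d_i,t_i\}-l_i-r_i\big)u_i.$$

Thus (1.5) is equivalent to (4.2) together with $t_i>l_i+r_i$. Our bound for $t_i$ is at most $\sqrt{r_i(l_i+r_i)}$, which is strictly smaller whenever $l_i>0$. The ratio of the two bounds tends to zero with $r_i/l_i$.

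**Remark 4.3** For the NMAOR splitting of an $H_+$-matrix, with $\alpha>0$ and $\beta\ge0$,

$$\tfrac\alpha2(\langle A\rangle+\langle M\rangle-|N|)=\min\{1,\alpha\}D-\max\{\alpha,\beta\}|L|-\alpha|U|.$$

Hence the condition $\max\{\alpha,\beta\}\rho(D^{-1}|B|)<\min\{1,\alpha\}$ of [8, Theorem 4.3] implies (4.2) for some $u$. For these $\alpha,\beta$, the assumption $\Omega\ge D$ of that theorem can also be relaxed to (4.4).

For $H$-splittings there is a simpler sufficient condition, in the form of a geometric mean.

**Corollary 4.2** *Let $A=M-N$ be an $H$-splitting of an $H_+$-matrix, and let $u>0$ satisfy $(\langle M\rangle-|N|)u\ge0$. If*

$$\omega_i>\sqrt{m_{ii}\,(|N|u)_i/u_i}\qquad(1\le i\le n),\tag{4.7}$$

*then Method 3.1 converges to $z^*$ for all $q,z^{(0)}\in\mathbb R^n$.*

**Proof.** Adding a small positive multiple of $(\langle M\rangle-|N|)^{-1}\mathbf 1$ to $u$ preserves (4.7). We may therefore assume $(\langle M\rangle-|N|)u>0$, so that (4.2) holds.

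Put $\nu_i=|n_{ii}|/2$. Then $r_i+\nu_i=(|N|u)_i/u_i$. Since $l_i\le\sum_{j\ne i}|m_{ij}|u_j/u_i$, we also have $l_i+r_i+\nu_i<m_{ii}$. Lemma 2.2(a) and the Cauchy–Schwarz inequality give

$$\omega_i^*\le\sqrt{r_i(l_i+r_i)}+\nu_i\le\sqrt{(r_i+\nu_i)(l_i+r_i+\nu_i)}<\omega_i,$$

and Theorem 4.2 applies. □

Next we show that neither $\phi$ nor $\Theta$ can be lowered. For $l,r>0$ and $d>l+r$, let $\mathcal C(d,l,r)$ be the class of splittings $A=M-N$, of any order, with

$$\operatorname{diag}(M)=dI,\qquad\operatorname{diag}(N)=0,\qquad\|M-dI\|_\infty\le l,\qquad\|N\|_\infty\le r.$$

All of them are $H$-splittings of $H_+$-matrices.

**Theorem 4.3** *Let $l,r>0$, $d>l+r$ and $\Omega=\omega I$ with $\omega>0$.*

(a) *If $\omega>\phi(d,l,r)$, then Method 3.1 converges for every splitting in $\mathcal C(d,l,r)$ and all $q,z^{(0)}$. The supremum of $R(\omega I)$ over the class equals $\Theta(d,l,r;\omega)$.*

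(b) *If $\omega<\phi(d,l,r)$, then there are a splitting in $\mathcal C(d,l,r)$, a vector $q$ and a positive $z^{(0)}$ for which Method 3.1 does not converge.*

*Both statements remain true if the class is restricted to Gauss–Seidel splittings of $M$-matrices.*

**Proof.** Write $\Theta=\Theta(d,l,r;\omega)$. With $u=\mathbf 1$, every member of the class has $d_i=d$, $t_i=\omega$, $l_i\le l$ and $r_i\le r$. In case (a) it follows that $\Theta(d_i,l_i,r_i;t_i)\le\Theta<1$. Then (4.4) holds by Lemma 2.2(b), and Theorem 4.2 gives convergence with $R(\omega I)\le\Theta$.

For the lower bounds, let

$$\frac{|d-\omega|}{d+\omega}<\lambda<\Theta,\qquad\lambda\le1.$$

Such numbers exist because $r>0$. We shall construct a Gauss–Seidel splitting of an $M$-matrix in the class, a vector $q$ and a vector $z^{(0)}>0$ such that

$$\|z^{(k)}-z^*\|=\lambda^k\|z^{(0)}-z^*\|>0\qquad\text{for all }k.\tag{4.8}$$

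In case (a) we then let $\lambda\uparrow\Theta$. In case (b) we have $\Theta>1$ and take $\lambda=1$. The iterates then have no limit, since $z^*$ is the only fixed point of the continuous map $F$.

*Step 1: the eigenvalue.* By continuity, $\Theta(d,sl,sr;\omega)=\lambda$ for some $s\in(0,1)$. Let $\xi=d-b$, with $|b|\le sl$, attain this maximum. Choose $c\in\mathbb C$ with $|c|=sr$ and $|\omega-\xi+2c|=|\omega-\xi|+2sr$. Then $\zeta=(\omega-\xi+2c)/(\omega+\xi)$ has modulus $\lambda$, and

$$\chi(\zeta):=(\omega+d)\zeta+d-\omega$$

equals $(\zeta+1)b+2c$. Consequently

$$|\chi(\zeta)|<l|\zeta+1|+2r.\tag{4.9}$$

The function $|\zeta+1|$ is not constant on any arc of the circle $|\zeta|=\lambda$. By moving $\zeta$ slightly along this circle, we keep (4.9) and make $l|\zeta+1|/(2r)$ a positive rational number. Fix this $\zeta$, and put $\chi=\chi(\zeta)$, $\alpha_1=l|\zeta+1|$ and $\alpha_2=2r$. Choose positive integers $p_1,p_2$ with $\alpha_1p_1=\alpha_2p_2$.

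*Step 2: the triangular pattern.* Let $J$ be the $m\times m$ matrix with ones on the first subdiagonal and zeros elsewhere, and let

$$G=\alpha_1J^{p_1}+\alpha_2(J^T)^{p_2}.$$

The function $\psi(j)=j(m+1-j)$ is at least $m$ for $1\le j\le m$, and is nonpositive at all other integers. For the vector $\psi=(\psi(1),\dots,\psi(m))^T$ we therefore have

$$(G\psi)_j\ge\alpha_1\psi(j-p_1)+\alpha_2\psi(j+p_2)=(\alpha_1+\alpha_2)\psi(j)-\alpha_1p_1^2-\alpha_2p_2^2.$$

By Lemma 2.1(b), $\rho(G)\ge\alpha_1+\alpha_2-(\alpha_1p_1^2+\alpha_2p_2^2)/m$. In view of (4.9), we can fix $m$ so large that $\rho(G)>|\chi|$. Let $x\neq0$ be a real vector with $Gx=\rho(G)x$.

*Step 3: the matrix.* Apply Lemma 2.3 with

$$\eta_1=\frac{\chi}{\rho(G)}\,\frac{|\zeta+1|}{\zeta+1},\qquad\eta_2=\frac\chi{\rho(G)},$$

and set

$$L=l\,J^{p_1}\otimes C_1,\qquad U=r\,(J^T)^{p_2}\otimes C_2,\qquad M=dI-L,\qquad N=U.$$

The matrices $L$ and $U$ are nonnegative and strictly lower and upper triangular, with row sums at most $l$ and $r$. So $A=M-N$ is an $M$-matrix, and this is its Gauss–Seidel splitting, which lies in $\mathcal C(d,l,r)$. The vector $w=x\otimes y$ satisfies $w^Tw=0$ and

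$$(\zeta+1)Lw+2Uw=\frac\chi{\rho(G)}(Gx)\otimes y=\chi w.$$

Since $\Omega+N-A=(\omega-d)I+L+2U$, this is the same as

$$(\Omega+N-A)w=\zeta(\Omega+M)w.$$

*Step 4: the iterates.* Take $q=-A\mathbf 1$ and $z^{(0)}=\mathbf 1+\varepsilon\operatorname{Re}w$, with $\varepsilon>0$ small. Since $|\zeta|\le1$, Lemma 3.1(b) applies at every step and gives $z^{(k)}=\mathbf 1+\varepsilon\operatorname{Re}(\zeta^kw)$. Finally, $w^Tw=0$ implies $\|\operatorname{Re}(\zeta^kw)\|^2=\frac12\lambda^{2k}\|w\|^2$, which proves (4.8). □

As $l\uparrow d-r$, we have $\phi(d,l,r)\to\sqrt{dr}$. Hence the right-hand side of (4.7) cannot be multiplied by any constant smaller than one.

The last theorem concerns individual matrices. It shows that the newly admitted parameters include strictly faster ones.

**Theorem 4.4** *Let $A$ be an irreducible $M$-matrix, and let $A=M-N$ with $A\le M\le D$. Let $\varrho$ and $u>0$ be the spectral radius and the Perron vector of $A^{-1}(\Omega+N)$, and put $l_i=((D-M)u)_i/u_i$. Then*

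$$R(\Omega)\ge\frac{\varrho-1}{\varrho+1},$$

*with equality if $\omega_i^2\ge a_{ii}^2-l_i^2$ for all $i$. If $M\ne D$, there is a positive diagonal matrix $\Omega_0\le D$ such that*

$$R(\Omega_0)<R(D)\le R(\Omega)\qquad\text{for every diagonal }\Omega\ge D.$$

**Proof.** By Lemma 2.1(a), $\Omega+M$ is an $M$-matrix and $A^{-1}(\Omega+N)>0$. From $(\Omega+N)u=\varrho Au$ we get

$$Au>0,\qquad(\Omega+M)u=(\varrho+1)Au,\qquad(\Omega+N-A)u=(\varrho-1)Au.$$

Let $\sigma=(\varrho-1)/(\varrho+1)\in(-1,1)$. For $q=-A\mathbf 1$ and $z^{(0)}=\mathbf 1+\varepsilon u$ with small $\varepsilon>0$, Lemma 3.1(b) gives $z^{(k)}=\mathbf 1+\varepsilon\sigma^ku$. Hence $R(\Omega)\ge\sigma$.

Here $\langle A\rangle+\langle M\rangle-|N|=2A$, so (4.2) holds with this $u$. The quantities (4.3) are $d_i=a_{ii}$, $t_i=\omega_i$, $r_i=(Nu)_i/u_i$ and the stated $l_i$. If $\omega_i^2\ge a_{ii}^2-l_i^2$ for all $i$, Lemma 2.2(c) gives

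$$\Theta(d_i,l_i,r_i;t_i)=1-\frac{2(Au)_i}{((\Omega+M)u)_i}=\sigma<1\qquad(1\le i\le n).$$

Then (4.4) holds by Lemma 2.2(b), and Theorem 4.2 yields $R(\Omega)\le\sigma$.

In particular, equality holds for all $\Omega\ge D$. As $\varrho$ increases strictly with each $\omega_i$, we have $R(D)\le R(\Omega)$ for those $\Omega$.

If $M\ne D$, pick a nonzero row $i$ of $D-M$, so that $l_i>0$. Obtain $\Omega_0$ from $D$ by lowering the $i$th diagonal entry slightly. The normalized Perron vector depends continuously on $\Omega$, so the equality condition still holds for $\Omega_0$. Hence $R(\Omega_0)<R(D)$. □

Thus the choice $\Omega=D$, which was singled out for Method 3.2 within the range $\Omega\ge D$ in [6], is not optimal for Method 3.1 on these splittings once smaller parameters are allowed.

## 5 Numerical examples

The numbers in this section are values of the formulas above. They do not come from computer runs.

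**Example 5.1** Let $A=I\otimes K+K\otimes I+\mu I$, where $K\in\mathbb R^{m\times m}$ is

$$K_1=\operatorname{tridiag}(-1,2,-1)\qquad\text{or}\qquad K_2=\operatorname{tridiag}(-1.5,2,-0.5).$$

These are the test matrices of [8, Examples 5.1 and 5.2]. Consider the NMGS method with $\Omega=\omega I$.

For $\omega\le4+\mu$ we have $\Omega+M-|N|-|A-\Omega|=2(\omega I-B)$. By Lemma 2.1, each of (1.4) and (1.5) then holds exactly when $\omega>\rho(B)$. This spectral radius is $4\cos\frac\pi{m+1}$ for $K_1$ and $2\sqrt3\cos\frac\pi{m+1}$ for $K_2$.

For $\mu>0$ the two splittings lie in $\mathcal C(4+\mu,2,2)$ and $\mathcal C(4+\mu,3,1)$, respectively. For $\mu=0$, Corollary 4.2 applies with $u=\mathbf 1$. Table 1 compares the resulting bounds.

| $K$ | $\mu$ | [8, Theorem 4.2] | (1.4) or (1.5), as $m\to\infty$ | This paper, every $m$ |
|---|---|---|---|---|
| $K_1$ | 6 | 10 | 4 | $\sqrt{35}-\sqrt{15}\approx2.043$ |
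| $K_1$ | 0 | 4 | 4 | $2\sqrt2\approx2.828$ |
| $K_2$ | 6 | 10 | 3.464 | $\sqrt{28}-\sqrt{18}\approx1.049$ |
| $K_2$ | 0 | 4 | 3.464 | $2$ |

Table 1: Values of $\omega$ above which the NMGS method is guaranteed to converge.

**Example 5.2** For $\varepsilon>0$, consider the anisotropic matrix and its line Jacobi splitting

$$A=I\otimes K_1+\varepsilon K_1\otimes I+\varepsilon I,\qquad M=I\otimes K_1+3\varepsilon I.$$

Each step requires only tridiagonal solves. The splitting lies in $\mathcal C(2+3\varepsilon,2,2\varepsilon)$. For $\omega=\sqrt{12\varepsilon+9\varepsilon^2}$, Lemma 2.2(c) and Theorem 4.3(a) give, for every $m$,

$$R(\omega I)\le1-\frac{2\varepsilon}{3\varepsilon+\omega}=1-\sqrt{\varepsilon/3}+O(\varepsilon)\qquad(\varepsilon\to0).$$

Let $s>0$ satisfy $K_1s=\kappa s$, where $\kappa=2-2\cos\frac\pi{m+1}$. For $\Omega=D$, the Perron vector in Theorem 4.4 is $s\otimes s$. Hence every $\Omega\ge D$ has

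$$R(\Omega)\ge1-\frac{2(\varepsilon+(1+\varepsilon)\kappa)}{2+6\varepsilon+\kappa}\ \longrightarrow\ 1-\frac\varepsilon{1+3\varepsilon}\qquad(m\to\infty).$$

On fine grids, the worst-case asymptotic number of steps per digit thus falls from at least order $\varepsilon^{-1}$ to at most order $\varepsilon^{-1/2}$, at the same cost per step. For $\varepsilon=10^{-4}$ the two bounds are about $0.9999$ and $0.9943$, a factor of about $57$ in steps. The parameter used is $\omega\approx0.035$, whereas (1.4) and (1.5) require $\omega>\rho(B)\approx2$.

## 6 Conclusion

For splittings satisfying (4.2), which include all $H$-splittings of $H_+$-matrices, the condition $\Omega\ge D$ of Wu and Li can be replaced by the threshold (4.4), with the error bound (4.6). This also improves the comparison-matrix condition (1.5), and a column version of the threshold holds for Bai's method. For scalar parameters, the threshold and the convergence factor are exact on each class $\mathcal C(d,l,r)$, already for the NMGS method on $M$-matrices.

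This exactness is a worst-case statement, and a particular matrix may admit smaller parameters. We have not settled the boundary value $\omega=\phi(d,l,r)$, nor whether (4.4) is optimal when $N$ has a nonzero diagonal or when entries of $M$ and $N$ cancel.
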